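# On the Sparsity Threshold of Sphere-Constrained Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to separate a short kernel $a_0$ from a sparse signal $x_0$, given $y=a_0\circledast x_0$, is to minimize the bilinear Lasso over kernels of unit norm and let the penalty tend to zero. Existing guarantees treat surrogates of this objective, and require the sparsity rate $\theta$ to decay polynomially in the kernel length $k$. This paper determines when the unmodified objective returns the ground truth. For a generic kernel and a signal of length $k\,\mathrm{polylog}\,k$, there is a sharp threshold at $\theta=(3-\sqrt5)/2\approx0.382$. Below it, all global minimizers converge to signed shifts of the ground truth. Above it, none do. For every kernel, however coherent, we find the threshold up to a numerical factor. The same thresholds govern continuation from a warm start. We also show that the sphere is the best $\ell^q$ constraint for generic kernels, and that a constraint in the frequency domain brings the threshold arbitrarily close to one.

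## 1 Introduction

Many measurements consist of one short pattern repeated at scattered locations. Such a measurement is a convolution $y=a_0\circledast x_0$ of a kernel of length $k$ with a sparse signal of length $m\gg k$, and sparse blind deconvolution asks for both factors. The kernel may be a defect signature in microscopy, a waveform in a neural recording, or a motion blur.

The normalization of the kernel matters. On the simplex, natural objectives prefer the trivial kernel $\delta$ [LWDF11, BVG13], while the sphere behaves much better [WZ14, JRF18]. Zhang, Lau, Kuo, Cheung, Pasupathy and Wright [ZLK+19] proposed to minimize the *bilinear Lasso*
$$\psi_\lambda(a,x)=\tfrac12\|y-a\circledast x\|_2^2+\lambda\|x\|_1,\qquad \|a\|_2=1,$$
over zero padded kernels, while driving $\lambda$ to zero. Their aim was to explain when this recovers the ground truth exactly. Their proofs cover isolated spikes, and they left open how dense a random $x_0$ may be.

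Later theory changed the objective. For generic kernels, an $\ell^4$ surrogate gives approximate recovery for $\theta$ up to about $k^{-2/3}$ [ZKW18]. Replacing $\|a\circledast x\|_2^2$ by $\|x\|_2^2$, followed by a refinement step, gives exact recovery up to about $k^{-3/4}$ [KZLW19]. Both results need $m\ge\mathrm{poly}(k)$ and nearly orthogonal shifts of $a_0$, although kernels in practice are often smooth [LQK+19]. Another line of work optimizes over an inverse filter [Don81], and [SD21] finds a phase transition for a convex program of this kind that is anchored at an initial guess.

The closest analysis of the true objective comes from dictionary learning. Wu and Yu [WY15], following [GS10], characterized when the true dictionary is a *local* minimizer of the $\ell^1$ criterion. There, a local minimizer need not be global [WWY19].

In this paper, we show that for convolutions the local and global thresholds nearly coincide, and we compute them.

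***Generic kernels***: the threshold is $(3-\sqrt5)/2$, and a nearly linear signal length suffices.

***Arbitrary kernels***: the threshold is an explicit function of the autocorrelation, up to a numerical factor. It is of order $1/k$ for a box blur and $1/k^2$ for a smooth bump, which is the worst case.

***Other constraints***: every other $\ell^q$ sphere fails earlier on generic kernels, whereas $L^p$ spheres in frequency can reach any rate $\theta<1$.

These results concern global minimizers, and local minimizers reached from a warm start. Unlike [ZKW18, KZLW19], we do not supply an initialization.

Section 2 states the threshold theorems, Section 3 treats continuation, and Section 4 compares constraints. Section 5 lists open questions. All proofs are in the appendices.

Signals are real and indexed by $\mathbb Z_m$. We write $s_\tau$ for the cyclic shift, $\delta$ for the unit spike at the origin, and $h^\circ=h-h(0)\delta$. The Fourier transform is $\hat h(\omega)=\sum_jh_je^{-ij\omega}$. The average over the $m$ grid frequencies is denoted by $\operatorname{avg}$, so $\|h\|_2^2=\operatorname{avg}|\hat h|^2$. The letters $c,C$ denote positive numerical constants.

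## 2 Symmetry and the Sparsity Threshold

Let $a_0$ be a unit vector supported on $\{0,\dots,k-1\}$. Let $x_0$ be Bernoulli–Gaussian: its support $\Omega$ contains each index independently with probability $\theta$, and its nonzero entries are independent standard normals.

We search over the sphere $\mathbb S$ of unit vectors supported on an interval $W\supseteq\{0,\dots,k-1\}$ of length $n\le m/4$. The window $W$ is *lifted* if it contains $\{-(k-1),\dots,2k-2\}$. As $\lambda\to0$, the minimizers of $\psi_\lambda$ accumulate at solutions of
$$\min\ \|x\|_1\quad\text{subject to}\quad a\circledast x=y,\ \ a\in\mathbb S.\tag{P}$$

### 2.1 Symmetries and a Change of Variables

All signed shifts $\pm(s_\tau a_0,s_{-\tau}x_0)$ produce the same observation. We therefore measure error by
$$\operatorname{dist}(a,x)=\min_{\pm,\tau}\Big\{\|{\pm s_\tau a}-a_0\|_2^2+\tfrac1m\|{\pm s_{-\tau}x}-x_0\|_1\Big\}.$$

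More generally, an invertible filter $h$ gives a factorization $x=h\circledast x_0$, $\hat a=\hat a_0/\hat h$. Its expected cost, relative to that of $x_0$, is
$$N_\theta(h)=\theta^{-1}\,\mathbb E\|h_\Omega\|_2 ,$$
the group norm of [WY15]. It is continuous and nonincreasing in $\theta$.

Let $\nu=|\hat a_0|^2$ and define $\rho$ by $\hat\rho=\nu$, so that $\rho_j=\langle a_0,s_ja_0\rangle$. The sphere constraint reads $\operatorname{avg}\nu|\hat h|^{-2}=1$. By Jensen's inequality it implies $\operatorname{avg}\nu|\hat h|\ge1$, and its linearization at $h=\delta$ is $\operatorname{avg}\nu\hat h=1$. This suggests two rates:
$$\begin{aligned}\theta_-&=\sup\{\theta\le1:\ N_\theta(h)\ge\operatorname{avg}\nu|\hat h|\ \text{ for all }h\},\\ \theta_+&=\sup\{\theta\le1:\ N_\theta(h)\ge\operatorname{avg}\nu\hat h=\langle\rho,h\rangle\ \text{ for all }h\}.\end{aligned}$$
The second is the local criterion of [WY15] for a circulant dictionary. Clearly $\theta_-\le\theta_+$.

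### 2.2 Global Geometry on the Sphere

Below $\theta_-$, the objective grows away from the signed shifts over the whole sphere.

**Theorem 2.1.** *Let $\gamma>0$, $\Lambda\ge\max\nu$, and $L=(\Lambda\log m/(\gamma\theta))^C$ for a suitable numerical constant $C$. Suppose that $\theta\le\theta_--\gamma$ and $m\ge nL$. Choose $\sigma\in(0,1]$ so that $|\hat a_0|<\sigma$ at no more than $m/L$ frequencies. Then, with probability at least $1-1/m$, every $a\in\mathbb S$ and $x\in\mathbb R^m$ satisfy*
$$\operatorname{dist}(a,x)\le L\left(\frac{\|x\|_1-\|x_0\|_1}{m}+\frac L\sigma\cdot\frac{\|y-a\circledast x\|_2}{\sqrt m}\right).\tag{2.1}$$
*In particular, the solutions of (P) are exactly the signed shifts of the ground truth that fit in $W$.*

**Proof.** See Appendix B.

An admissible $\sigma$ always exists, because $\hat a_0$ has fewer than $k$ zeros. Thus the theorem applies to every kernel.

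The bound also gives stability. Suppose that $y+\xi$ is observed, with $\|\xi\|_2\le\lambda\sqrt m$, and that $(a,x)$ has objective value no larger than $(a_0,x_0)$. With $t=\|y+\xi-a\circledast x\|_2/\sqrt m$, the bracket in (2.1) is at most $\frac\lambda2-\frac{t^2}{2\lambda}+\frac L\sigma(t+\lambda)$. Maximizing over $t$ gives
$$\operatorname{dist}(a,x)\le 2L^3\sigma^{-2}\lambda .$$

Above $\theta_+$, no choice of penalty recovers the ground truth.

**Theorem 2.2.** *Suppose that $W$ is lifted and $\theta\ge\theta_++\gamma$. With probability at least $1-Ck/(\gamma^2\theta m)$, the pair $(a_0,x_0)$ is not even a local minimizer of (P). On this event, $\operatorname{dist}$ is bounded away from zero on the global minimizers of $\psi_\lambda$, uniformly in $\lambda>0$.*

**Proof.** See Appendix C.

### 2.3 Location of the Threshold

Let $\rho_1^*\ge\rho_2^*\ge\cdots$ list the numbers $|\rho_j|$, $j\ne0$. Put
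$$\mu=\rho_1^*,\qquad R=\|\rho^\circ\|_2^2,\qquad \Gamma=\|\rho\|_2^2+\max_j\frac{j\,(\rho_j^*)^2}{1-\rho_j^*}.$$
Let $\theta_*(R)=1+R/2-\sqrt{R+R^2/4}$, the root in $(0,1]$ of $\theta R=(1-\theta)^2$.

**Theorem 2.3.** *For every kernel,*
$$\text{(a)}\quad\theta_*(R)-\sqrt\mu\le\theta_-\le\theta_+\le\theta_*(R),\qquad\qquad\text{(b)}\quad\frac1{16\Gamma}\le\theta_-\le\theta_+\le\frac7\Gamma .$$

**Proof.** See Appendix D.

The equation for $\theta_*$ balances two effects. A small, spread out perturbation of $h=\delta$ raises the $\ell^1$ cost by $(1-\theta)/\sqrt\theta$ per unit of $\ell^2$ norm. It can shorten the kernel by $\sqrt R$ per unit. A random kernel has $R\to1$ and $\mu\to0$, which gives the following.

**Corollary 2.4.** *Let $a_0$ be uniform on the unit sphere of $\mathbb R^k$. Let $W$ be lifted with $n=3k-2$, let $m\ge k\log^Ck$, and fix $\theta$. With probability tending to one as $k\to\infty$:*

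1. *If $\theta<(3-\sqrt5)/2$, the solutions of (P) are exactly the signed shifts of the ground truth that fit in $W$, and (2.1) holds with $L$ and $1/\sigma$ polylogarithmic in $m$.*
2. *If $\theta>(3-\sqrt5)/2$, no signed shift of the ground truth solves (P).*

**Proof.** See Appendix F.

Part (b) of Theorem 2.3 gives a sparsity–coherence tradeoff that is both necessary and sufficient.

| Kernel | Order of $\theta_-$ and $\theta_+$ |
|---|---|
| Any kernel with $\mu\le0.99$ | $1/\Vert\rho\Vert_2^2$ |
| Box of length $k$ | $1/k$ |
| Samples of a fixed Lipschitz function on $\mathbb R$ supported in $[0,1]$ | $1/k^2$ |

The first row uses $j(\rho_j^*)^2\le\|\rho\|_2^2$, and the second uses $\rho_j=1-|j|/k$. In the third row, $1-\rho_1=O(k^{-2})$, so $\Gamma$ is at least of order $k^2$. Conversely, every kernel obeys $|\rho_j|\le\cos\big(\pi/(\lceil k/|j|\rceil+1)\big)$ [BK45], which gives $\Gamma\le Ck^2$.

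Hence the rate $c/k^2$ is enough for *every* kernel of length $k$ once $m\ge\mathrm{poly}(k)$. For a smooth kernel, exact recovery already fails when $k^{-2}\ll\theta\ll k^{-1}$, although copies of the kernel then rarely overlap.

## 3 The Continuation Stage

The second stage of the algorithm in [ZLK+19] locally minimizes $\varphi_\lambda(a)=\min_x\psi_\lambda(a,x)$ for a decreasing sequence of penalties. Let $\lambda_j=2^{-j}\lambda_0$. Call $(a^{(j)})$ a *continuation sequence* if each $a^{(j+1)}$ is a local minimizer of $\varphi_{\lambda_j}$, joined to $a^{(j)}$ by a path in $\mathbb S$ on which $\varphi_{\lambda_j}\le\varphi_{\lambda_j}(a^{(j)})$.

**Theorem 3.1.** *Suppose that $\sigma_0=\min|\hat a_0|>0$ on the grid.*

*(a) Assume the hypotheses of Theorem 2.1, and put $M=nL/\sigma_0$. There are numerical constants $C,C'$ such that the following holds with probability at least $1-1/m$. If $\|a^{(0)}-a_0\|_2\le\lambda_0\le M^{-C'}$, then every continuation sequence satisfies $\|a^{(j+1)}-a_0\|_2\le M^C\lambda_j$ for all $j$.*

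*(b) Under the hypotheses of Theorem 2.2, and with the probability stated there, no sequence of local minimizers of $\varphi_\lambda$ converges to $a_0$ as $\lambda\to0$.*

**Proof.** See Appendix E.

For a generic kernel, continuation from a warm start thus converges geometrically to $a_0$ when $\theta<(3-\sqrt5)/2$. Above this rate it cannot converge to $a_0$, even if it starts there.

## 4 Generalizations: Choosing the Constraint

The constraints $\|a\|_q=1$ are considered in [ZLK+19, Section 6], and the choice of normalization is studied in [JRF18]. With the $\ell^1$ cost and generic kernels, none of these constraints matches the sphere.

**Theorem 4.1.** *In the setting of Corollary 2.4, replace the constraint in (P) by $\|a\|_q=1$, and rescale $a_0$ accordingly. With probability tending to one, the ground truth does not solve (P) in either of the following cases:*

1. *$1\le q<2$ and $\theta>0$ is arbitrary.*
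2. *$2<q<\infty$ and $\theta>\theta_*(R_q)$, where $R_q=\mathbb E|\xi|^{2q-2}/(\mathbb E|\xi|^q)^2>1$ for a standard normal $\xi$.*

A better family is obtained by viewing the sphere as an $L^2$ sphere in frequency. For $0<p\le2$, impose $\operatorname{avg}|\hat a|^p=1$ and rescale $a_0$ accordingly. Define $\rho$, $\theta_\pm$, $\mu$ and $R$ from $\nu=|\hat a_0|^p$. Put
$$F(u)=\big(\operatorname{avg}\min(|\hat u|,1)^2\big)^{1/2}.$$

**Theorem 4.2.** *For this constraint, Theorems 2.1 and 2.3(a) hold with*
$$\Lambda\ge\max\big(1,|\hat a_0|^2,|\hat a_0|^{p-1}\big),\qquad L=\big(\Lambda\log m/(p\gamma\theta)\big)^C,$$
*and with $F$ in place of $\|\cdot\|_2^2$ in $\operatorname{dist}$.*

*Consequently, fix $W$, any $\theta<1$, and any kernel whose transform has no zero on the circle. If $p$ is small enough and then $m$ is large enough, all solutions of (P) are signed shifts of the ground truth with probability at least $1-1/m$.*

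**Proofs.** See Appendices B and F.

The sparsity–coherence tradeoff is therefore a consequence of the chosen constraint. As $p\to0$, the constraint becomes $\operatorname{avg}\log|\hat a|=0$, the determinant normalization familiar from likelihood methods [BS95].

## 5 Discussions

This paper locates the sparsity rate at which sphere-constrained deconvolution stops being exact. The answer is asymptotically sharp for incoherent kernels and correct up to a numerical factor for all others. Whether the local and global thresholds agree exactly for coherent kernels is open.

The converse uses the freedom of a lifted window, so a tight window may have a higher threshold. We have also not measured the bias above the threshold, which may be small for smooth kernels. Finally, the basin in Theorem 3.1 is only polynomially large, and it would be useful to know whether descent on $\varphi_\lambda$ can enter it at all rates below the threshold.

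## A Notations

Write $N=N_\theta$ and $\kappa=\theta\sqrt{2/\pi}$. Then $\mathbb E\|h\circledast x_0\|_1=m\kappa N(h)$ and $\|h\|_2\le N(h)\le\|h\|_2/\sqrt\theta$. Conditioning on whether $0\in\Omega$ gives
$$N_\theta(h)=\mathbb E\big(h(0)^2+\|h^\circ_\Omega\|_2^2\big)^{1/2}+(1-\theta)N_\theta(h^\circ).\tag{A.1}$$

The directional derivative of the $\ell^1$ norm at $x_0$ is
$$D(z)=\langle\operatorname{sign}x_0,z\rangle+\|z_{\Omega^c}\|_1 .$$
It is $1$-Lipschitz for the $\ell^1$ norm, and $D(z)\le\|x_0+z\|_1-\|x_0\|_1$.

Let $\Sigma_s$ be the set of real vectors with at most $s$ nonzero Fourier coefficients. Let $\Pi_B$ be the orthogonal projection in $\mathbb C^m$ onto a set $B$ of frequencies, and let $\mathbf C_a$ be convolution by $a$. We use Gaussian concentration and the inequalities of McDiarmid, Hanson–Wright and Dudley in their standard forms [Ver18].

## B Proof of Theorem 2.1

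We treat the constraint $\operatorname{avg}|\hat a|^p=1$ of Theorem 4.2, with $\nu=|\hat a_0|^p$. The sphere is the case $p=2$.

Put $K=\Lambda\log m/(p\gamma\theta)\ge2$. **In Appendices B and G, the symbols $\lesssim$ and $O(\cdot)$ hide numerical powers of $K$.** Set
$$\varepsilon=K^{-C_1},\qquad L=\varepsilon^{-30}.$$
The hidden exponents never depend on $C_1$, which is chosen last and large. "With high probability" means with probability at least $1-Cm^{-2}$.

With high probability, $|\Omega|\ge\theta m/2$, $\|x_0\|_1=m\kappa+O(\varepsilon m)$, and $\max|\hat x_0|\le C\sqrt{m\log m}$. The last bound gives
$$\|b\circledast x_0\|_1\le\sqrt m\,\|b\circledast x_0\|_2\lesssim m\|b\|_2\quad\text{for all }b.\tag{B.1}$$
Since $1-\theta\ge\gamma$, Lemma G.1 gives with high probability
$$|\langle\operatorname{sign}x_0,w\rangle|\lesssim\varepsilon\|w\|_1\quad\text{and}\quad D(w)\ge\tfrac\gamma2\|w\|_1\quad\text{for all }w\in\Sigma_{\varepsilon^2m}.\tag{B.2}$$

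Let $E_0=\{|\hat a_0|<\sigma\}$, so $|E_0|\le\varepsilon^{30}m$. A filter $g$ is *rational* if $\hat g=P/Q$, where $P,Q$ are transforms of real vectors supported in $[-5n,5n]$ and $Q\ne0$ on the grid. A vector $v$ is an *output* of $g$ if $\hat v=\hat g\,(\hat x_0+\hat e)$ off $E_0$, for some $e$ with $\|e\|_2\le\varepsilon^{11}\sqrt m$.

We use three lemmas, proved after the theorem.

**Lemma B.1.** *For $\theta<\theta'\le1$ and every $h$,*
$$N_\theta(h)-N_{\theta'}(h)\ge\tfrac13(\theta'-\theta)\min_\tau\|h-h_\tau s_\tau\delta\|_2 .$$

**Lemma B.2.** *With high probability, for all $x$ and all $a$ supported in $[-5n,5n]$ with $\operatorname{avg}|\hat a|^p=1$,*
$$F(a-a_0)\lesssim\|x-x_0\|_1/m+\|y-a\circledast x\|_2/\sqrt m .$$

A rational filter can be enormous at a few frequencies, and its output then does not concentrate. The third lemma replaces it by a bounded filter.

**Lemma B.3.** *With high probability, the following holds for every rational $g$ and every output $v$ with $\|v\|_1\le2m$. There are a filter $b$ with $\|b\|_2\lesssim1$ and a set $E\supseteq E_0$ with $|E|\lesssim\varepsilon^4m$, such that $\hat b=\hat g$ off $E$ and:*

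*(i) $\|v\|_1\ge m\kappa N(b)-O(\varepsilon m)$;*

*(ii) $D(v)\ge m\kappa\big(b(0)+(1-\theta)N(b^\circ)\big)-O(\varepsilon m)$;*

*(iii) $v-b\circledast x_0$ is within $\ell^1$ distance $\varepsilon m$ of $\Sigma_{\varepsilon^2m}$.*

**Proof of the theorem.** Given $(a,x)$, put
$$r=y-a\circledast x,\qquad X=\frac{\|x\|_1-\|x_0\|_1}m,\qquad Y=\frac{\|r\|_2}{\sigma\sqrt m}.$$
Let $\Delta$ be $\operatorname{dist}(a,x)$ with $F$ in place of $\|\cdot\|_2^2$. We claim that $\varepsilon^2\Delta\le X+\varepsilon^{-12}Y$.

Suppose instead that
$$X+\varepsilon^{-12}Y<\varepsilon^2\Delta .\tag{B.3}$$
After a small perturbation of $a$, we may assume $\hat a\ne0$ on the grid. Since $X\ge-1$ and $\Delta\le3+X$, we get $X\le4\varepsilon^2$ and $Y\le\varepsilon^{11}$.

Define $\hat h=\hat a_0/\hat a$. Let $\hat e=-\hat r/\hat a_0$ off $E_0$ and $\hat e=0$ on $E_0$. Then $\|e\|_2\le Y\sqrt m$, and $x$ is an output of $h$.

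**The filter is near a shift.** Apply Lemma B.3 to $h$ and $x$. By (i), $N_\theta(b)\le1+O(\varepsilon)$. Off $E$, convexity of $s\mapsto s^{-1/p}$ gives
$$\nu|\hat b|=\nu|\hat h|\ge\nu+\tfrac1p\big(\nu-|\hat a|^p\big).$$
Both $\nu$ and $|\hat a|^p$ have average one, and $\theta+\gamma\le\theta_-$. Therefore
$$N_{\theta+\gamma}(b)\ge\operatorname{avg}\nu|\hat b|\ge1-(1+\tfrac1p)\Lambda|E|/m\ge1-O(\varepsilon).$$
By Lemma B.1, $b$ has $\ell^2$ norm $O(\varepsilon)$ outside one coordinate $\tau$, where $|\tau|\le m/2$. Since $N_\theta(b)=1+O(\varepsilon)$, it follows that $\|b\mp s_\tau\delta\|_2\lesssim\varepsilon$.

**The shift is short.** Let $S=1$ where $\operatorname{Re}\hat h\ge0$ and $S=-1$ elsewhere. The trigonometric polynomial $\operatorname{Re}(\hat a_0\overline{\hat a})$ has degree less than $n$, so $S$ changes sign at most $2n$ times. If $\tau\neq0$, summation by parts gives $|\operatorname{avg}S\cos\omega\tau|\le n/|\tau|$. On the other hand,
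$$\pm\operatorname{avg}S\cos\omega\tau\ge\operatorname{avg}|\cos\omega\tau|-2\|b\mp s_\tau\delta\|_2-2|E|/m\ge\tfrac14 .$$
Hence $|\tau|\le4n$.

Replace $(a,x)$ by $\pm(s_\tau a,s_{-\tau}x)$, and $h,b$ by $\pm s_{-\tau}h,\pm s_{-\tau}b$. Now $a$ is supported in $[-5n,5n]$ and $\|b-\delta\|_2\lesssim\varepsilon$. Property (iii) and the quantities $X,Y,\Delta,e$ are unchanged.

**The error is small.** Put $u=a-a_0$, $z=x-x_0$ and $\eta=\|z\|_1/m$. Lemma B.2 gives $\Delta\le F(u)+\eta\lesssim\eta+Y$. Thus (B.3) implies
$$D(z)/m+\varepsilon^{-11}Y<\varepsilon\eta .\tag{B.4}$$
Since $D(z)\ge-\eta m$, we obtain $\eta>0$ and $Y\le\varepsilon\eta$. Hence $F(u)\lesssim\eta$.

By (iii) and (B.1), $z$ is within $\ell^1$ distance $O(\varepsilon m)$ of $\Sigma_{\varepsilon^2m}$. Then (B.2) and (B.4) give $\eta\lesssim\varepsilon$.

**Magnifying the error.** Let $g=(h-\delta)/\eta$ and $v=(z-e)/\eta$. The filter $g$ is rational and $v$ is one of its outputs. Because $\|e\|_1\le mY\le\varepsilon\eta m$, we have
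$$\big|\|v\|_1-m\big|\le\varepsilon m,\qquad D(v)\le2\varepsilon m .$$
Apply Lemma B.3 to $g$ and $v$, and from now on let $b,E$ denote the new filter and set. By (ii),
$$b(0)+(1-\theta)N(b^\circ)\le O(\varepsilon).\tag{B.5}$$

We now use the constraint again. Off $E$ we have $|\hat a|^p=\nu|1+\eta\hat b|^{-p}$, so convexity of $s\mapsto s^{-p/2}$ gives
$$|\hat a|^p-\nu\ge-p\eta\,\nu\operatorname{Re}\hat b-\Lambda\eta^2|\hat b|^2 .$$
On $E$, the inequality $(1-t)_+^p\ge1-2t$ and the definition of $\Lambda$ give
$$|\hat a|^p-\nu\ge-2\Lambda\min(|\hat u|,1).$$
The left sides average to zero. By Cauchy–Schwarz, the average of $1_E\min(|\hat u|,1)$ is at most $\sqrt{|E|/m}\,F(u)\lesssim\varepsilon\eta$. Likewise, the average of $1_E\nu|\hat b|$ is $O(\varepsilon)$. Dividing by $p\eta$ and using $\eta\lesssim\varepsilon$, we find
$$\langle\rho,b\rangle\ge-O(\varepsilon).$$

Since $\theta+\gamma\le\theta_+$, we have $N_{\theta+\gamma}(\delta+tb)\ge1+t\langle\rho,b\rangle$. Let $t\downarrow0$, and use (A.1) and $N_{\theta+\gamma}\le N$. This yields
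$$b(0)+(1-\theta-\gamma)N(b^\circ)\ge-O(\varepsilon).$$
Comparison with (B.5) gives $N(b^\circ)\lesssim\varepsilon$, and then $|b(0)|\lesssim\varepsilon$.

By (iii) and (B.1), $v$ is therefore within $O(\varepsilon m)$ of $\Sigma_{\varepsilon^2m}$. As $D(v)\le2\varepsilon m$, (B.2) forces $\|v\|_1\lesssim\varepsilon m$. This contradicts $\|v\|_1\ge(1-\varepsilon)m$ and proves the claim.

**Conclusion.** The claim is the error bound of Theorem 4.2. For $p=2$, let $u$ be the difference between any unit vector and $a_0$. Using $|\hat u|\le\min(|\hat u|,1)(1+|\hat u|)$, we get
$$\|u\|_2^2=-2\langle a_0,u\rangle\le2\sqrt\Lambda\,\operatorname{avg}|\hat u|\le6\sqrt\Lambda\,F(u).$$
Thus $\operatorname{dist}\le6\sqrt\Lambda\,\Delta$, and (2.1) follows. ∎

**Proof of Lemma B.1.** We have
$$N_\theta(h)=\sum_{h_j\ne0}h_j^2\,\mathbb E\big(h_j^2+\|h_{\Omega\setminus j}\|_2^2\big)^{-1/2}=\sum_{h_j\neq0}h_j^2\int_0^\infty e^{-th_j^2}\prod_{i\ne j}\big(1-\theta+\theta e^{-th_i^2}\big)\frac{dt}{\sqrt{\pi t}}.$$
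A product of nonnegative nonincreasing affine functions is convex and nonincreasing. Hence so is $\theta\mapsto N_\theta(h)$, and
$$N_\theta(h)-N_{\theta'}(h)\ge\frac{\theta'-\theta}{1-\theta}\big(N_\theta(h)-\|h\|_2\big).$$

Sort the entries of $h$ by decreasing magnitude. Let $A\ge B$ be the $\ell^2$ norms of the entries of odd and even rank. Then $2B^2\ge\min_\tau\|h-h_\tau s_\tau\delta\|_2^2$.

The vector $(h_j^2)$ is an average of permutations of $(A^2,B^2,0,\dots,0)$, and $N_\theta(h)$ is a symmetric concave function of $(h_j^2)$. So $N_\theta(h)\ge(1-\theta)(A+B)+\theta\|h\|_2$. Finally, $A+B-\sqrt{A^2+B^2}\ge(2-\sqrt2)B$. ∎

**Proof of Lemma B.2.** Put $u=a-a_0$, $z=x-x_0$ and $r=y-a\circledast x$, so that
$$u\circledast x_0=-a\circledast z-r.\tag{B.6}$$
Assume $u\ne0$. Let $U\le2m^{1/p}$ be the maximum of $|\hat u|$ on the grid, so $F(u)\ge\min(U,1)/\sqrt m$. In the formula
$$F(u)^2=\frac1m\int_0^{\min(U,1)}2t\,\big|\{|\hat u|\ge t\}\big|\,dt,$$
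the range $t\le F(u)/2$ contributes at most a quarter. Hence some $t\in[F(u)/2,1]$ satisfies $F(u)^2\lesssim t^2|\{|\hat u|\ge t\}|/m$. On the whole circle, $|\hat u|/t\le\sqrt m\,U/t\le e^{CK}$.

Cut the circle into $32n$ equal arcs. Bernstein's inequality bounds the $j$th derivative of $\hat u/t$ by $(5n)^je^{CK}$. Take Taylor polynomials and round their coefficients. On each arc, $\hat u/t$ is then within $m^{-4}$ of an algebraic polynomial $P$ of degree $d\le CK$, chosen from a fixed list of size $e^{CK^2}$.

Suppose that $\ell$ arcs contain a grid point with $|\hat u|\ge t$. On such an arc $J$, Markov's inequality $|P'|\le2d^2\max_J|P|/|J|$ gives a subarc of relative length $1/(8d^2)$, determined by $P$, on which $|\hat u|\ge t/2$. Let $B$ be the set of grid points in these subarcs. Then
$$\ell/n\lesssim|B|/m,\qquad F(u)^2\lesssim t^2\ell/n\lesssim t^2|B|/m .$$

Define
$$\hat\chi=1_B\,\frac{t\,\hat a}{3\sqrt\Lambda\,\hat u}=\frac{1_B}{3\sqrt\Lambda}\Big(t+\frac{\hat a_0}{\hat u/t}\Big),\qquad\text{so that }|\hat\chi|\le1_B .$$
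The $\ell$ arcs, their polynomials, and the value of $t$ to precision $m^{-4}$ determine $B$, and determine $\hat\chi$ to precision $m^{-3}$. For $|B|=s$, this gives $\exp(O(sn/m))$ classes. Also $L\le m/n\lesssim s$. The family of all such pairs $(B,\chi)$ is therefore thin in the sense of Lemma G.3.

Dividing (B.6) by $\hat u$ on $B$ gives $\Pi_Bx_0=\chi\circledast(-3\sqrt\Lambda\,z/t)+r'$, with $\|r'\|_2\le2\|r\|_2/t$. Lemma G.3 now yields $t\sqrt{|B|/m}\lesssim\|z\|_1/m+\|r\|_2/\sqrt m$. ∎

**Proof of Lemma B.3.** Put $T=\varepsilon^{-2}$ and $T'=\varepsilon^{-10}\le m$.

**Large values are rare.** For $1\le t\le T'$, let $B=\{|\hat g|>t\}\setminus E_0$ and $\hat\chi=1_B\,t/\hat g$. Then $\Pi_Bx_0=\chi\circledast(v/t)-\Pi_Be$. By Lemma G.2, the pairs with $|B|\ge Cn\log m/\theta$ form a thin family. Since $n/m$, $|E_0|/m$ and $\|e\|_2^2/m$ are at most $T'^{-2}$, Lemma G.3 gives
$$\big|\{|\hat g|>t\}\big|\lesssim m/t^2\qquad(1\le t\le T').$$

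Define
$$\hat f=\hat g\,1_{\{|\hat g|<T'\}},\qquad\hat b=\hat f\,\min(1,T/|\hat f|),\qquad E=E_0\cup\{|\hat g|>T\}.$$
Then $|E|\lesssim\varepsilon^4m$, and integrating the tail bound gives $\|b\|_2\le\|f\|_2\lesssim1$. Moreover,
$$v-f\circledast e=f\circledast x_0+w'=b\circledast x_0+w,\tag{B.7}$$
where $w'\in\Sigma_{\varepsilon^{10}m}$, $w\in\Sigma_{\varepsilon^2m}$, and $\|f\circledast e\|_1\le T'\sqrt m\|e\|_2\le\varepsilon m$. This proves (iii). By (B.1), both $\|w\|_1$ and $\|w'\|_1$ are $O(m)$. In particular, $w'$ belongs to
$$\mathcal W=\{w''\in\Sigma_{\varepsilon^{10}m}:\|w''\|_1\le m/\varepsilon\}.$$

**A fixed filter.** Fix $f$ with $|\hat f|\le T'$ that obeys the above bound on $\|f\|_2$, and define $b$ from it as above. Let $(I,\tilde b,\alpha)$ be either $(\mathbb Z_m,b,1)$ or $(\Omega^c,b^\circ,1-\theta)$. We show that, with probability at least $1-Ce^{-\varepsilon^{22}m/2}$,
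$$\Phi:=\min_{w''\in\mathcal W}\|(f\circledast x_0+w'')_I\|_1\ge m\kappa\alpha N(\tilde b)-O(\varepsilon m)\tag{B.8}$$
and
$$\langle\operatorname{sign}x_0,b\circledast x_0\rangle=m\kappa\,b(0)+O(\varepsilon m).\tag{B.9}$$

Let $\phi(t)=\mathbb E\operatorname{sign}(t+\varepsilon\xi)$, with $\xi$ standard normal, and put $Z=1_I\,\phi(b\circledast x_0)$. Then $\|Z\|_\infty\le1$. Given $\Omega$, the vector $Z$ is an odd, $T/\varepsilon$-Lipschitz function of the Gaussian entries of $x_0$. Hence Lemma G.1 applies with $A=CT/\varepsilon$, and
$$\mathbb E\Big[\sup_{w''\in\mathcal W}|\langle Z,w''\rangle|\,\Big|\,\Omega\Big]\lesssim\frac T\varepsilon\cdot\varepsilon^5\cdot\frac m\varepsilon=\varepsilon m .$$
It follows that $\mathbb E[\Phi\mid\Omega]\ge H(\Omega)-O(\varepsilon m)$, where
$$H(\Omega)=\mathbb E[\langle Z,f\circledast x_0\rangle\mid\Omega]=\sqrt{\tfrac2\pi}\sum_{t\in I}\frac{\sum_{j\in\Omega}b_{t-j}f_{t-j}}{\big(\varepsilon^2+\sum_{j\in\Omega}b_{t-j}^2\big)^{1/2}} .$$

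Given $\Omega$, $\Phi$ is $T'\sqrt m$-Lipschitz. It therefore falls $\varepsilon m$ below its conditional mean with probability at most $e^{-\varepsilon^{22}m/2}$.

Changing whether $j\in\Omega$ alters the $t$th fraction in $H$ by at most $|b_{t-j}f_{t-j}|/\varepsilon+\|b\|_2\|f\|_2\,b_{t-j}^2/\varepsilon^3$. It also adds or removes at most one term, of size at most $\|f\|_2$. So $H$ has differences $O(\varepsilon^{-3})$. By McDiarmid's inequality, $H\ge\mathbb EH-\varepsilon m$ except with probability $e^{-\varepsilon^9m}$.

It remains to bound $\mathbb EH=m\kappa\alpha\langle\beta,f\rangle$, where
$$\beta_j=\tilde b_j\,\vartheta_j,\qquad\vartheta_j=\mathbb E\big(\varepsilon^2+\tilde b_j^2+\|\tilde b_{\Omega\setminus j}\|_2^2\big)^{-1/2}.$$
Let $\vartheta=\mathbb E(\varepsilon^2+\|\tilde b_\Omega\|_2^2)^{-1/2}$. Then
$$\vartheta\ge\vartheta_j\ge\vartheta\,(1+\tilde b_j^2/\varepsilon^2)^{-1/2}\ge\vartheta\,(1-|\tilde b_j|/\varepsilon).$$
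Consequently, at every frequency,
$$|\hat\beta-\vartheta\hat b|\le\|\beta-\vartheta b\|_1\le\vartheta\big(\|b\|_2^2/\varepsilon+|b(0)|\big)\le\vartheta T .$$
Wherever $\hat f\ne\hat b$, we have $|\hat b|=T$, so $\operatorname{Re}(\overline{\hat\beta}\,\hat b)\ge0$. At these frequencies, $\hat f-\hat b$ is a positive multiple of $\hat b$. Thus
$$\langle\beta,f\rangle\ge\langle\beta,b\rangle=\frac1\theta\,\mathbb E\frac{\|\tilde b_\Omega\|_2^2}{(\varepsilon^2+\|\tilde b_\Omega\|_2^2)^{1/2}}\ge N(\tilde b)-\frac\varepsilon\theta .$$
This proves (B.8).

For (B.9), write $x_0=\sqrt{2/\pi}\,\varsigma+\zeta$ with $\varsigma=\operatorname{sign}x_0$. Given $\varsigma$, the entries of $\zeta$ are independent, centered and subgaussian, so $\langle\varsigma,b\circledast\zeta\rangle$ is subgaussian with parameter $CT\sqrt m$. The quadratic form $\langle\varsigma,b\circledast\varsigma\rangle$ has mean $\theta m\,b(0)$, and its matrix has norm at most $T$. Together with Hanson–Wright, this gives (B.9) except with probability $Ce^{-c\varepsilon^6m}$.

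**All filters.** By Lemma G.2, applied to $g/T'$, the possible filters $f$ fall into $m^{Cn}$ classes. Within a class, $\hat f$ varies by at most $m^{-2}$. The same is true of $\hat b$, since projection onto a disc is a contraction.

In each class, fix a representative obeying the bound on $\|f\|_2$, if there is one. Since $\varepsilon^{22}m\ge n\varepsilon^{-8}$, a union bound gives (B.8) and (B.9) for all representatives. By (B.1), they extend to all members of these classes.

Now (i) follows from (B.7) and (B.8) with $I=\mathbb Z_m$. For (ii), bound $\|v_{\Omega^c}\|_1$ in the same way with $I=\Omega^c$. Estimate $\langle\operatorname{sign}x_0,v\rangle$ from the second form of (B.7), using (B.9) and (B.2). ∎

## C Proof of Theorem 2.2

Let $\theta'=\theta-\gamma/2>\theta_+$. By the definition of $\theta_+$ and (A.1), some $h$ satisfies
$$\langle\rho,h\rangle>N_{\theta'}(h)\ge|h(0)|+(1-\theta')N_\theta(h^\circ).$$
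Restrict $h^\circ$ to $(-k,k)$, which contains the support of $\rho$, and normalize. This gives a unit vector $g$ with $g(0)=0$ and $\langle\rho,g\rangle\ge(1-\theta)N(g)+\gamma/2$.

The random variable
$$G=\langle\rho,g\rangle\|x_0\|_1-D(g\circledast x_0)$$
has mean $m\kappa\big(\langle\rho,g\rangle-(1-\theta)N(g)\big)\ge m\kappa\gamma/2$. Its first term has variance at most $2k\theta m$, because $|\rho_j|\le1$. Its second term is a sum of $m$ variables with second moments at most $\theta$, each independent of all but $4k$ of the others. By Chebyshev's inequality, $G>0$ with the stated probability.

For small $t>0$, put
$$c_t=\|a_0\circledast(\delta-tg)\|_2,\qquad a_t=c_t^{-1}\,a_0\circledast(\delta-tg),\qquad x_t=c_t\,(\delta-tg)^{-1}\circledast x_0 ,$$
where the inverse is taken for convolution. Since $W$ is lifted, $(a_t,x_t)$ is feasible for (P). We have $c_t=1-t\langle\rho,g\rangle+o(t)$, and so
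$$\|x_t\|_1=\|x_0\|_1-tG+o(t)<\|x_0\|_1 .$$
Fix such a $t$. Every global minimizer $(a,x)$ of $\psi_\lambda$ has $\|x\|_1\le\|x_t\|_1$. Hence $\operatorname{dist}(a,x)\ge(\|x_0\|_1-\|x_t\|_1)/m$ for all $\lambda$. ∎

## D Proof of Theorem 2.3

**Upper bounds.** Let $0<\theta\le\theta_+$. Test the defining inequality with $h=\delta+t\rho^\circ$ and let $t\downarrow0$. By (A.1),
$$R\le(1-\theta)N(\rho^\circ)\le(1-\theta)\sqrt{R/\theta}.$$
Thus $\theta\le\theta_*(R)$.

Testing with $h=\rho$ gives $\theta\|\rho\|_2^2\le1$. Next, suppose $\rho_j^*>0$. Let $h$ equal $\operatorname{sign}\rho$ at the origin and at the $j$ largest entries of $|\rho^\circ|$, and zero elsewhere. This gives $\rho_j^*\le\mathbb E(1+\mathrm{Bin}(j,\theta))^{-1/2}$. Therefore
$$1-\rho_j^*\ge(1-2^{-1/2})\big(1-(1-\theta)^j\big)\ge\tfrac16\min(1,j\theta).$$
It follows that $\theta j(\rho_j^*)^2/(1-\rho_j^*)\le6\max(1,j\theta)(\rho_j^*)^2\le6$. Hence $\theta\Gamma\le7$.

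**Removing the phase.** Given $h$, define $\hat\beta=\nu\hat h/|\hat h|$, taking the phase to be $1$ where $\hat h=0$. Then $\langle\beta,h\rangle=\operatorname{avg}\nu|\hat h|$ and $\|\beta\|_2^2=1+R$.

For a unit vector $w$ with $j$ nonzero entries, Cauchy–Schwarz and Gershgorin's theorem give
$$\langle\beta,w\rangle^2\le\operatorname{avg}\nu|\hat w|^2=\sum_{s,t}\rho_{s-t}w_sw_t\le1+\sum_{i<j}\rho_i^* .$$
Relabel the coordinates as $1,\dots,m$ so that $|\beta_1|\ge|\beta_2|\ge\cdots$. Whatever the phase of $\hat h$, we have shown that
$$\beta_1^2+\dots+\beta_j^2\le\min\Big(1+\sum_{i<j}\rho_i^*,\ 1+R\Big).\tag{D.1}$$

Call a nonnegative vector $\pi$ *certified* if there is a random vector $v\ge0$, supported on $\Omega$, with $\|v\|_2\le1$ and $\mathbb Ev_j\ge\theta\sqrt{\pi_j}$ for all $j$. In that case $N(h)\ge\sum_j\sqrt{\pi_j}|h_j|$. To prove $\theta\le\theta_-$, it suffices to certify $(\beta_j^2)$.

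For $\pi\ge0$, let $v^\pi$ be the normalized restriction of $\sqrt\pi$ to $\Omega$, or zero if that restriction vanishes. Jensen's inequality gives
$$\mathbb Ev^\pi_j\ge\theta\sqrt{\pi_j}\,\big(\|\pi\|_\infty+\theta\|\pi\|_1\big)^{-1/2}\quad\text{whenever }\pi_j>0.\tag{D.2}$$

**Lower bound in (a).** Certified vectors are closed under permutations and under decreasing entries. They also form a convex set. Indeed, two certificates combine entrywise as $(tv^2+(1-t)v'^2)^{1/2}$, by Minkowski's inequality. Hence every nonnegative vector that is weakly majorized by a certified vector is certified [MOA11].

Let $\pi=(0,\mu,\dots,\mu,\mu',0,\dots,0)$, with $0\le\mu'\le\mu$, have sum $R$. By (D.1), $(\beta_j^2)$ is weakly majorized by $e_1+\pi$. Take $v=e_1$ if $1\in\Omega$, and $v=v^\pi$ otherwise. By (D.2), this certifies $e_1+\pi$ whenever
$$\mu+\theta R\le(1-\theta)^2 .$$
This inequality holds for $\theta\le\theta_*(R)-\sqrt\mu$.

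**Lower bound in (b).** Let $\theta=1/(16\Gamma)$ and $J=\lceil2\Gamma\rceil\le3\Gamma$. For $i<J$, we have $1-\rho_i^*\ge i/(4\Gamma)$. This follows from the definition of $\Gamma$ if $\rho_i^*\ge\frac12$, and is immediate otherwise. By (D.1),
$$\beta_j^2\le1-\frac{j-1}{8\Gamma}\le(1-\theta)^{2(j-1)}\qquad(j\le J).$$

Let $\pi_j=\beta_j^21_{\{j>J\}}$. Since $\beta_j^2\le\Gamma/j$,
$$\|\pi\|_\infty+\theta\|\pi\|_1\le\tfrac12+\tfrac1{16}\le1-2J\theta\le(1-\theta)^{2J}.$$
Take $v=e_j$ if $j=\min\Omega\le J$, and $v=v^\pi$ otherwise. The last two displays and (D.2) show that $v$ certifies $(\beta_j^2)$. ∎

## E Proof of Theorem 3.1

For $a\in\mathbb S$, let $x$ minimize $\psi_\lambda(a,\cdot)$, and put $r=y-a\circledast x$. If $a$ is a local minimizer of $\varphi_\lambda$, then $(a,x)$ is a local minimizer of $\psi_\lambda$. Its optimality conditions are
$$\mathbf C_a^*r\in\lambda\,\partial\|x\|_1,\qquad\langle r,w\circledast x\rangle=\lambda\|x\|_1\langle a,w\rangle\quad\text{for all $w$ supported in }W.\tag{E.1}$$

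**Part (a).** Work on the event of Appendix B with $\sigma=\sigma_0$. Here $\lesssim$ hides numerical powers of $M$, and "small" means below a sufficiently high power of $1/M$. Put $\mathcal E_\lambda(a)=\varphi_\lambda(a)-\lambda\|x_0\|_1$.

Suppose that $\mathcal E_\lambda(a)\le A\lambda^2m$, where $A\ge1$ and $A^2\lambda$ is small. By (2.1),
$$\tfrac12\|r\|_2^2+\lambda m\operatorname{dist}(a,x)/L\le A\lambda^2m+\lambda M\sqrt m\,\|r\|_2 .$$
So $\|r\|_2\lesssim A\lambda\sqrt m$ and $\operatorname{dist}(a,x)\lesssim A\lambda$. Distinct signed shifts of $a_0$ are at least $\sigma_0$ apart. A path in this sublevel set that starts near $a_0$ therefore stays near $a_0$, and we consider only such points.

Put $u=a-a_0$ and $z=x-x_0$. Then $|\hat u|\le\sqrt n\|u\|_2\le\sigma_0/2$, so Lemma B.2 gives
$$\|u\|_2=F(u)\lesssim A\lambda .\tag{E.2}$$
Since $|\hat a|\ge\sigma_0/2$, equations (B.6) and (B.1) give $\|z\|_2\lesssim A\lambda\sqrt m$. Hence $\|u\circledast z\|_2\lesssim A^2\lambda^2\sqrt m$.

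If $a$ is a local minimizer, (E.1) gives $\langle r,a\circledast z\rangle\ge\lambda(\|x\|_1-\|x_0\|_1)$ and $\langle r,u\circledast x\rangle\ge0$. Pairing $r=u\circledast z-a\circledast z-u\circledast x$ with $r$, we obtain
$$\mathcal E_\lambda(a)\le\langle r,u\circledast z\rangle-\tfrac12\|r\|_2^2\le\tfrac12\|u\circledast z\|_2^2\le\lambda^2m .$$
Thus (E.2) holds with $A=1$, that is, $\|u\|_2\le M^C\lambda$. By (B.1),
$$\mathcal E_{\lambda/2}(a)\le\tfrac12\|u\circledast x_0\|_2^2\le A_0(\lambda/2)^2m,$$
where $A_0$ is a power of $M$ that does not depend on $A$.

The starting point satisfies $\mathcal E_{\lambda_0}(a^{(0)})\le A_0\lambda_0^2m$ for the same reason. Choose $C'$ so that $A_0^2\lambda_0$ is small. The result follows by induction, with $A=A_0$.

**Part (b).** Work on the event $G>0$ of Appendix C. Suppose that local minimizers $a$ converge to $a_0$ along a sequence $\lambda\to0$. Since $\mathbf C_{a_0}$ is invertible, (E.1) shows that $r/\lambda$ is bounded. Hence $x\to x_0$, and a subsequence of $r/\lambda$ has a limit $v$.

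Pass to the limit in (E.1) with $w=a_0\circledast g$. Then $\mathbf C_{a_0}^*v\in\partial\|x_0\|_1$, and
$$\langle\rho,g\rangle\|x_0\|_1=\langle\mathbf C_{a_0}^*v,\,g\circledast x_0\rangle\le D(g\circledast x_0).$$
This contradicts $G>0$. ∎

## F Proofs of Corollary 2.4 and Theorems 4.1 and 4.2

**Random autocorrelations.** Let $q\ge2$ and $a_0=\xi/\|\xi\|_q$, where $\xi\in\mathbb R^k$ is standard normal. Put $\zeta_i=\operatorname{sign}(\xi_i)|\xi_i|^{q-1}$ and $\rho_j=\sum_i\zeta_{i+j}\xi_i/\|\xi\|_q^q$. For $q=2$ this is the autocorrelation. We claim that $\|\rho^\circ\|_2^2\to R_q$ in probability.

Expand $\sum_{j\ne0}(\sum_i\zeta_{i+j}\xi_i)^2$. The diagonal terms sum to $\sum_{i\ne l}\zeta_l^2\xi_i^2=(1+o(1))k^2\,\mathbb E\zeta_0^2$. Each of the other $O(k^3)$ monomials is odd in a set of two or four variables and even in the rest. Each such set arises a bounded number of times, and monomials with different sets are orthogonal. Their sum therefore has second moment $O(k^3)$, and the claim follows.

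By Cauchy–Schwarz, $R_q\ge1$, with equality only for $q=2$.

**Corollary 2.4.** We have $R\to1$. With probability tending to one, Hanson–Wright and Gaussian tail bounds give $\mu\le C\sqrt{\log k/k}$ and $\max\nu\le C\log m$. By Theorem 2.3(a), $\theta_\pm\to\theta_*(1)=(3-\sqrt5)/2$.

At each frequency, the real or imaginary part of $\hat a_0$ is the inner product of $a_0$ with a vector of squared norm at least $k/2$. So $\mathbb P(|\hat a_0(\omega)|<\sigma)\le C\sigma$. By Markov's inequality, $\sigma=L^{-2}$ is admissible with probability at least $1-C/L$. Now apply Theorems 2.1 and 2.2. ∎

**Theorem 4.1.** For $q<2$, the pair $(\delta,y)$ is feasible, and $\mathbb E[\|y\|_1\mid a_0]\le m\sqrt\theta\,\|a_0\|_2$. Here $\|a_0\|_2$ is of order $k^{1/2-1/q}\to0$. Thus $\|y\|_1/m\to0$ in probability, while $\|x_0\|_1/m\to\kappa$.

For $q>2$, repeat Appendix C with the $\ell^q$ norm in $c_t$, the vector $\rho$ above, and $g=\rho^\circ/\|\rho^\circ\|_2$. We still have $c_t=1-t\langle\rho,g\rangle+o(t)$, and $|\rho_j|\le1$ by Hölder's inequality. Finally,
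$$\mathbb E[G\mid a_0]\ge m\kappa\big(\|\rho^\circ\|_2-(1-\theta)/\sqrt\theta\big),$$
and the bracket has a positive limit when $\theta>\theta_*(R_q)$. ∎

**Theorem 4.2.** Appendix B proves the error bound for every $p$. The proof of Theorem 2.3(a) uses only that $\nu$ is even, nonnegative and of average one.

If $\hat a_0$ has no zero on the circle, then $\nu\to1$ as $p\to0$, uniformly in the frequency and in $m$. Hence $R\to0$ and $\mu\le\sqrt R\to0$, so $\theta_-\to1$. For fixed $p$, the parameter $\Lambda$ is bounded independently of $m$. Therefore $m\ge nL$ for all large $m$. ∎

## G Auxiliary Lemmas

The first lemma follows the chaining method of [RV08], with an extrapolation step of the kind used in [DT24].

**Lemma G.1.** *Let $s\geq1$, and let $Z$ be a random vector such that $\langle Z,w\rangle$ has subgaussian norm at most $A\|w\|_2$ for all $w$. Put $\mathcal B=\{w\in\Sigma_s:\|w\|_1\le1\}$. Then*
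$$\sup_{w\in\mathcal B}|\langle Z,w\rangle|\le CA\sqrt{s/m}\,\log^2m,$$
*both in expectation and with high probability. The same bound, with $A=1$, holds for $\big|\|w_\Omega\|_1-\theta\|w\|_1\big|$.*

**Proof.** Both processes have subgaussian increments in $\ell^2$, so it suffices to bound Dudley's integral. Put $\varrho=\sqrt{s/m}$. By Parseval's identity, $\mathcal B$ lies in the $\ell^2$ ball of radius $\varrho$.

Consider a subset of $\mathcal B$ of diameter at most $2t$, where $t\le\varrho$, and fix a point $w_0$ in it. Each difference $w-w_0$ is a combination of sines and cosines whose coefficients have $\ell^1$ norm at most $4t\varrho$. Sample $J=\lceil C\varrho^2t^{-2}\log m\rceil$ terms from this combination. Hoeffding's inequality shows that $w-w_0$ is within $t^2/4$, in $\ell^\infty$, of one of $(4m+1)^J$ fixed averages.

Two points assigned to the same average satisfy
$$\|w-w'\|_2^2\le\|w-w'\|_1\|w-w'\|_\infty\le t^2 .$$
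So the subset splits into at most $(4m+1)^J$ pieces of diameter at most $t$. Iterating over dyadic scales, the metric entropy of $\mathcal B$ at scale $t$ is at most $C\varrho^2t^{-2}\log^2m$. For $t\le1/m$, use the volumetric bound $m\log(3/t)$ instead. Dudley's integral is then at most $C\varrho\log^2m$. ∎

**Lemma G.2.** *Let $P,Q$ range over transforms of real vectors supported in $[-5n,5n]$, and let $B=\{|P|<|Q|\}$. The pairs $(B,1_BP/Q)$ fall into at most $m^{Cn}$ classes. In each class, $B$ is fixed and the function varies by at most $m^{-3}$ at every grid frequency.*

**Proof.** Warren's theorem, in the form of [PR93], states that $M\ge d$ real quadratic polynomials in $d$ variables have at most $(CM/d)^d$ sign patterns in $\{-,0,+\}^M$. Apply it to
$$|P|^2-|Q|^2,\qquad\operatorname{Re}(P\overline Q)-t|Q|^2,\qquad\operatorname{Im}(P\overline Q)-t|Q|^2,$$
at all grid frequencies and all $t\in m^{-4}\mathbb Z\cap[-1,1]$. These are at most $Cm^5$ quadratics in $20n+2$ variables. Each sign pattern defines a class. ∎

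Consider a deterministic family of pairs $(B,\chi)$, with $\chi\in\mathbb C^m$ and $|\hat\chi|\le1_B$. Call it *thin* if each occurring size $s=|B|$ satisfies two conditions:

- $\theta s\ge10^3\log m$.
- The pairs of size $s$ fall into at most $e^{\theta s/256}$ classes, in each of which $B$ is fixed and $\hat\chi$ varies by at most $m^{-3}$.

**Lemma G.3.** *For a thin family, the following holds with high probability. For every pair $(B,\chi)$ in the family and all $z,e\in\mathbb C^m$ with $\Pi_Bx_0=\chi\circledast z+e$,*
$$\sqrt{|B|/m}\lesssim\|z\|_1/m+\|e\|_2/\sqrt m .$$

**Proof.** Condition on $\Omega$, with $|\Omega|\ge\theta m/2$, and fix a pair with $|B|=s$. The variable $\|\Pi_Bx_0\|_2$ has second moment $|\Omega|s/m\ge\theta s/2$ and variance at most one. Also $\|\chi\|_2^2\le s/m$. Hence, with probability greater than $\frac12$,
$$\|\Pi_Bx_0\|_2\ge\tfrac12\sqrt{\theta s},\qquad\max_t|\langle s_t\chi,x_0\rangle|\le C\sqrt{s\log m/m}.$$

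Put $\varrho=c\theta\sqrt{sm/\log m}$ with $c$ small. On this event, every $z$ with $\|z\|_1\le\varrho$ satisfies
$$|\langle\chi\circledast z,\Pi_Bx_0\rangle|=|\langle\chi\circledast z,x_0\rangle|\le\tfrac12\|\Pi_Bx_0\|_2^2 .$$
Thus the distance from $\Pi_Bx_0$ to $\{\chi\circledast z:\|z\|_1\le\varrho\}$ has median at least $\frac14\sqrt{\theta s}$. This distance is $1$-Lipschitz in $x_0$, so it exceeds $\frac18\sqrt{\theta s}$ except with probability $e^{-\theta s/128}$.

Take a union bound over $s$ and over one representative of each class. Passing to another member of a class changes the distance by at most $m^{-3}\varrho\le1$. Hence, with high probability, every decomposition in the statement has either $\|z\|_1>\varrho$ or $\|e\|_2\ge\frac1{16}\sqrt{\theta s}$. Either alternative gives the asserted bound. ∎
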